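# Failure of strong convergence of over-relaxed $A$-proximal point algorithms with errors for every strongly monotone Lipschitz kernel in infinite dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $A$ be a strongly monotone Lipschitz operator on an infinite-dimensional Hilbert space. It need not be linear or a gradient. Given bounded relaxation factors $\alpha_n\ge1$ and proximal parameters $\rho_n>0$ with $\sum\alpha_n\rho_n=\infty$, we construct a Lipschitz convex function with a unique minimizer, and a run of the over-relaxed $A$-proximal point algorithm with errors that converges weakly but stays away from the minimizer. The errors have an arbitrarily small sum, and none are needed if $A$ is continuously differentiable or $\alpha_n\equiv1$. For the variant that relaxes $A(x_n)$, no errors are needed for any $A$, provided that $\sup\alpha_n<2$ and $\rho_n$ is nondecreasing. In contrast, an unrelaxed iteration whose kernels are small rank-one perturbations of the identity, computed from past iterates, converges strongly for every maximal monotone operator with a zero.

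**MSC:** 47H05; 47J25; 49J40; 90C25

**Keywords:** $A$-maximal monotonicity; over-relaxed proximal point algorithm; warped resolvent; variational inclusion; strong convergence

## 1 Introduction

In 2013, Lan [1] re-examined a proximal scheme of Verma [2] for the problem of finding $x$ in a real Hilbert space $\mathcal H$ such that
$$0\in M(x),\tag{1.1}$$
where $M:\mathcal H\to2^{\mathcal H}$. The scheme replaces the usual resolvent by $(A+\rho M)^{-1}\circ A$, with a strongly monotone Lipschitz *kernel* $A$. Lan showed that Verma's convergence factor cannot be smaller than one, and proposed over-relaxed algorithms with errors in order to recover strong convergence. The basic instance of (1.1) is the following.

**Example 1.1** If $f:\mathcal H\to\mathbb R$ is convex and continuous and $M=\partial f$, then the solutions of (1.1) are the minimizers of $f$.

Behind [1] is a question of Huang and Noor [4]: does the over-relaxed proximal point algorithm (see [3]) converge strongly? We consider it without any regularity assumption on $M^{-1}$.

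For $A=I$, weak convergence is classical [5, 6]. Güler [7], building on an example of Baillon [8], showed that the unrelaxed iteration need not converge strongly. Simpler examples, based on Hundal's construction [9], are given in [10, 11]. These results concern the identity kernel. They leave open whether a suitable $A$, with suitable parameters, forces strong convergence. The available kernels include gradients, which give Bregman methods [12], and non-gradient operators, which give warped resolvents [13].

We show that no choice of $A$ does so in infinite dimensions. Theorem 4.1 covers the algorithm of [1] for every kernel and all bounded factors $\alpha_n\ge1$, using errors of arbitrarily small sum. It covers the error-free algorithm when $A$ is $C^1$ or $\alpha_n\equiv1$. It also covers Verma's error-free variant for every kernel, when $1\le\alpha_n\le\bar\alpha<2$ and $\rho_n$ is nondecreasing. The counterexamples all belong to Example 1.1. Theorem 4.2 shows that the conclusion changes if the kernel may depend on past iterates.

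As in [8, 9], our iterates make successive quarter turns in coordinate planes. For $A=I$, a slow turn almost preserves the norm. A non-gradient kernel has no Bregman distance to take the place of the norm, and it can shrink the iterates by a fixed factor at every turn (Remark 3.1). We overcome this by choosing the axes out of order, as $u_0,u_2,u_1,u_4,u_3,\dots$, so that every second turn undoes the gain or loss of the preceding one. The choice uses limits along an ultrafilter, a device familiar from Banach space theory [14]. The idea of fitting a convex function to a prescribed descent path appears in [15, 16].

## 2 Preliminaries

We write $P_E$ for the orthogonal projection onto a closed subspace $E$ of $\mathcal H$.

**Definition 2.1** An operator $A:\mathcal H\to\mathcal H$ is a *kernel* with constants $0<r\le s$ if
$$\langle Ax-Ay,x-y\rangle\ge r\|x-y\|^2,\qquad\|Ax-Ay\|\le s\|x-y\|,\qquad\forall x,y\in\mathcal H.$$
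It is *normalized* if $s=1$. It is *finitely smooth* if $P_EA|_E$ is $C^1$ for every finite-dimensional subspace $E$. Throughout,
$$c=\frac rs,\qquad K=\exp\Big(\frac\pi2\sqrt{c^{-2}-1}\Big),\qquad a=\frac1{2K^2}.$$

**Definition 2.2** [1, 2] An operator $M$ is *$A$-maximal monotone* if $M+mI$ is monotone for some $m>0$ and $A+\rho M$ is onto for $\rho>0$.

If $M$ is maximal monotone, then $A+\rho M$ is maximal monotone and strongly monotone. Its inverse is therefore everywhere defined, single-valued and $1/r$-Lipschitz [17]. In particular, the operator in Example 1.1 is $A$-maximal monotone for every kernel and every $m>0$. For the same reason, $P_EA|_E$ is a bijection of $E$ with a $1/r$-Lipschitz inverse.

**Lemma 2.1** *Let $A$ be a normalized kernel, $E$ a closed subspace and $p,g\in E$. Define $\gamma(t)\in E$ by $P_EA\gamma(t)=P_EAp+tg$. Then, for $t\le t'$ and $d=\gamma(t')-\gamma(t)$,*
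$$(t'-t)\|g\|\le\|d\|\le c^{-1}(t'-t)\|g\|,\qquad\langle g,d\rangle\ge c\|g\|\|d\|.$$

*Proof* Definition 2.1 gives $(t'-t)\|g\|\le\|d\|$ and $(t'-t)\langle g,d\rangle\ge c\|d\|^2$. These imply the assertions. $\square$

**Lemma 2.2** [18] *Let $T:\mathcal H\to\mathcal H$ be nonexpansive with a fixed point, let $J=(I+T)/2$, and let $u\in\mathcal H$. If $\beta_n\in[0,1]$, $\beta_n\to0$ and $\sum\beta_n=\infty$, then every sequence satisfying $w_{n+1}=\beta_nu+(1-\beta_n)Jw_n$ converges strongly to a fixed point of $T$.*

Lemma 2.2 is used only in Theorem 4.2.

## 3 Remarks and algorithm frameworks

We first prove two lemmas on quarter turns, and then describe the algorithms. In both lemmas, $A$ is a normalized kernel.

Let $u,b$ be orthonormal, $\Pi=\operatorname{span}\{u,b\}$ and $B=P_\Pi A|_\Pi$. Let $Q$ be the rotation of $\Pi$ with $Qu=b$ and $Qb=-u$. Consider the equation
$$\frac d{dt}B(X)=QX.\tag{3.1}$$
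In the variable $w=B(X)$, this is the globally Lipschitz equation $\dot w=QB^{-1}w$. Exchanging $u$ and $b$ reverses time and leaves the orbits unchanged.

**Lemma 3.1** *On the half-plane $W=\{x\in\Pi:\langle x,u+b\rangle>0\}$ there is a function $I_{u,b}$ with the following properties.*

(i) *It is constant along a solution of (3.1) as long as the solution stays in $W$.*

(ii) *It is Lipschitz, with a constant depending only on $c$.*

(iii) *$I_{u,b}(\tau b)=\tau$ for $\tau>0$, and $K^{-1}\|x\|\le I_{u,b}(x)\le K\|x\|$ for nonzero $x$ in the closed quadrant spanned by $u$ and $b$.*

*Proof* Since $X\equiv0$ is a solution, no other solution vanishes. Solutions are locally Lipschitz, and difference quotients give, almost everywhere,
$$\|X\|\le\|\dot X\|,\qquad\langle QX,\dot X\rangle\ge c\|\dot X\|^2\ge c\|X\|\|\dot X\|.$$
Hence the polar angle $\varphi$ of a nonzero solution satisfies
$$\dot\varphi\ge c,\qquad\Big|\frac{d\log\|X\|}{d\varphi}\Big|\le\sqrt{c^{-2}-1}.\tag{3.2}$$
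So the solution through $x\in W$, followed forward or backward inside $W$, meets the ray through $b$ exactly once, at a time $t$ with $|t|\le\pi/c$. Let $I_{u,b}(x)$ be its norm at that time. Then (i) is clear, and (iii) follows from (3.2).

Let $x'$ be close to $x$. By Gronwall's inequality, the solution through $x'$ is within $O(\|x-x'\|)$ of $I_{u,b}(x)b$ at time $t$. Its angle with $b$ is then $O(\|x-x'\|/I_{u,b}(x))$, so (3.2) gives $I_{u,b}(x')=I_{u,b}(x)+O(\|x-x'\|)$. The constants depend only on $c$. Since $W$ is convex, (ii) follows. $\square$

Now let $\dim\mathcal H=\infty$. The sets $\{b:\|b\|=1,\ b\perp w\}$, $w\in\mathcal H$, have the finite intersection property. Fix an ultrafilter $\mathcal U$ on the unit sphere that contains them all, and define
$$\Phi(\tau u)=\lim_{b\to\mathcal U}I_{u,b}(\tau u),\qquad\tau>0,\ \|u\|=1.$$
This function will serve as a conserved quantity at every second turn.

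**Lemma 3.2** *Let $u$ be a unit vector, $S\subset\mathcal H$ finite, $C\subset\mathcal H$ compact and $\epsilon>0$. There are orthonormal vectors $u',b$, both orthogonal to $S\cup\{u\}$, such that:*

(i) *$|\langle w,u'\rangle|\le\epsilon$ and $|\langle w,b\rangle|\le\epsilon$ for $w\in C$;*

(ii) *$|\langle Ax,u'\rangle|\le\epsilon$ for $x\in\operatorname{span}\{u,b\}$ with $\|x\|\le1/a$;*

(iii) *$|I_{u,b}(\tau u)-\Phi(\tau u)|\le\epsilon$ and $|I_{u',b}(\tau u')-\Phi(\tau u')|\le\epsilon$ for $a\le\tau\le1/a$.*

*Proof* A bounded, uniformly Lipschitz family of real functions on a compact set converges uniformly along $\mathcal U$, as one sees by taking a finite net. In particular, $\langle w,b\rangle\to0$ uniformly for $w$ in any compact set.

For $\xi^2+\zeta^2\le a^{-2}$, let $\widetilde A(\xi,\zeta)$ be the weak limit of $A(\xi u+\zeta b)$ along $\mathcal U$. The map $\widetilde A$ is $1$-Lipschitz, so its range $C'$ is compact. Choose a unit vector $u'\perp S\cup\{u\}$ with $|\langle w,u'\rangle|\le\epsilon/2$ for all $w\in C\cup C'$.

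With $u'$ fixed, each of the finitely many requirements on $b$ holds on a set belonging to $\mathcal U$. This follows from the first paragraph and Lemma 3.1. Take $b$ in the intersection of these sets. $\square$

**Remark 3.1** The axes must be adapted to the kernel. Let $V$ be the shift of an orthonormal basis $(u_j)$, and let $A=I-\mu(V-V^*)$ with $\mu>0$. In each plane $\operatorname{span}\{u_j,u_{j+1}\}$, the quarter turn (3.1) from $u_j$ to $u_{j+1}$ multiplies the norm by $e^{-\mu\pi/2}$. Thus the usual spiral through these axes converges strongly.

Let $\alpha_n\ge1$ and $\rho_n>0$ be given. The first framework is [1, Algorithm 3.2], and the second is the form considered in [3] and [1, Remark 4.3]. We evaluate the resolvents exactly, which meets every relative error tolerance allowed there.

**Algorithm 3.1**

Step 1. Take $x_0\in\mathcal H$ and errors $e_n$ with $\sum\|e_n\|<\infty$.

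Step 2. For $n\ge0$, compute
$$y_n=(A+\rho_nM)^{-1}(Ax_n),\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_ny_n+e_n.\tag{3.3}$$

**Algorithm 3.2**

Step 1. Take $x_0\in\mathcal H$.

Step 2. For $n\ge0$, compute $y_n$ as in (3.3) and define $x_{n+1}$ by
$$Ax_{n+1}=(1-\alpha_n)Ax_n+\alpha_nAy_n.\tag{3.4}$$

**Remark 3.2** Only the case $\sum\alpha_n\rho_n=\infty$ is of interest. Otherwise, take $M=\partial f$ with $f=\epsilon\|\cdot-z\|$ and $z\ne x_0$. Without errors, both algorithms travel a distance of at most $\epsilon r^{-1}\sum\alpha_n\rho_n$, so they do not approach $z$ when $\epsilon$ is small.

**Remark 3.3** Theorem 4.2 of [1] asserts linear convergence of Algorithm 3.1 if $r>1$, $\rho_n\uparrow\rho<(r-1)/m$, $\alpha=\limsup\alpha_n>1$ and, for some $\gamma>1/2$,
$$\langle Ax_n-Ax^*,y_n-x^*\rangle\ge\gamma\|y_n-x^*\|^2,\qquad\alpha+[\alpha-2\gamma(\alpha-1)]\frac{s^2}{(r-\rho m)^2}<2.$$
With $A=2I$, $\alpha_n=\gamma=3/2$, $\rho=1$ and $m=1/2$, these conditions hold for every maximal monotone $M$ with a zero $x^*$. Theorem 4.1 below therefore shows that the assertion is not correct. The proof in [1] uses the first inequality with $x_n-x^*$ in place of $Ax_n-Ax^*$.

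## 4 Convergence analysis

We now prove the main result, and then examine the roles of the dimension and of keeping the kernel fixed.

**Theorem 4.1** *Let $\mathcal H$ be an infinite-dimensional real Hilbert space and $A$ a kernel. Let $\alpha_n\ge1$, $\rho_n>0$ and $\sum\alpha_n\rho_n=\infty$. Let $x_0\ne z$ be points of $\mathcal H$, and let $\varepsilon>0$. In each of the following cases there is a Lipschitz convex function $f:\mathcal H\to\mathbb R$, with $z$ as its only minimizer, for which the indicated algorithm with $M=\partial f$ generates a sequence satisfying*
$$x_n\rightharpoonup z,\qquad K^{-2}-\varepsilon\le\frac{\|x_n-z\|}{\|x_0-z\|}\le K^2+\varepsilon\quad\forall n\ge0.\tag{4.1}$$

(a) *$A$ is finitely smooth, and Algorithm 3.1 is used with $e_n\equiv0$.*

(b) *$\bar\alpha=\sup\alpha_n<\infty$, and Algorithm 3.1 is used with suitable errors satisfying $\sum\|e_n\|\le\varepsilon$. These errors vanish if $\alpha_n\equiv1$.*

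(c) *$\bar\alpha=\sup\alpha_n<2$, the sequence $\rho_n$ is nondecreasing, and Algorithm 3.2 is used.*

*In particular, if $\varepsilon<K^{-2}$, then no subsequence of $\{x_n\}$ converges strongly.*

*Proof* Replace $A$ by $x\mapsto(sR)^{-1}A(z+Rx)$, where $R=\|x_0-z\|$, and rescale $f$ and the errors accordingly. We may then assume that $A$ is normalized, $z=0$ and $\|x_0\|=1$.

Put $\sigma_j=2^{-j}\sigma$, where $\sigma>0$ is sufficiently small in terms of $c$, $\varepsilon$ and, in case (c), $\bar\alpha$. The constants in $O(\cdot)$ depend only on $c$.

**Step 1. Construction of the iterates.** We construct a polygon with successive vertices $p_0=x_0,y_0,p_1,y_1,\dots$. The two edges from $p_n$ to $p_{n+1}$ form *iteration $n$*. Consecutive iterations are grouped into *phases*, and consecutive phases into *arcs*, numbered $j=0,1,\dots$.

In cases (a) and (b), put $x_n=p_n$. In case (c), define $x_n$ by (3.4). In all cases, put
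$$v_n=(Ax_n-Ay_n)/\rho_n.$$
The aim is to find $f$ with $v_n\in\partial f(y_n)$ for all $n$.

*The axes.* Let $u_0=x_0$. For each even $i$, apply Lemma 3.2 with $u=u_i$ and $\epsilon=\sigma_i^2$, and set $u_{i+2}=u'$ and $u_{i+1}=b$. This is done just before arc $i-1$ begins, or before arc $0$ if $i=0$.

The set $S$ consists of all axes and all vectors $v_n$ defined so far, together with the current vectors $Ap_n$ and $Ax_n$. The set $C$ is empty for $i=0$, and otherwise
$$C=\{Ax:x\in\operatorname{span}\{u_{i-1},u_i\},\ \|x\|\le1/a\}.$$

Arc $j$ will lie in
$$E_j=\begin{cases}\operatorname{span}\{u_j,u_{j+1},u_{j+2}\},&j\text{ even},\\ \operatorname{span}\{u_j,u_{j+1},u_{j+2},u_{j+3}\},&j\text{ odd}.\end{cases}$$
Write $P_j=P_{E_j}$. Let $\pi_j$ be the projection onto $\Pi_j=\operatorname{span}\{u_j,u_{j+1}\}$, and let $Q_j$ be the rotation of $\Pi_j$ taking $u_j$ to $u_{j+1}$. Call the axes $u_i\in E_j$ with $i\ge j+2$ *transverse* to arc $j$. By Lemma 3.2(ii) for even $j$, and (i) for odd $j$,
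$$|\langle Ax,u_i\rangle|\le\sigma_j^2\qquad(u_i\text{ transverse},\ x\in\Pi_j,\ \|x\|\le1/a).\tag{4.2}$$

*The phases.* Define
$$G_j(x)=Q_j\pi_jx-\sigma_j^3\pi_jx+\sigma_j^2u_{j+2}.$$
Suppose that a phase of arc $j$ begins at $p_N\in E_j$. Choose a mesh $h\in(0,\sigma_j^4]$ as specified below. For each iteration $n$ of this phase, set $g_n=G_j(p_N)$ and
$$\lambda_N=\min\Big\{\sigma_j^5\lambda_{N-1},\frac h{\alpha_N\rho_N}\Big\},\qquad\lambda_n=\min\Big\{\lambda_{n-1},\frac h{\alpha_n\rho_n}\Big\}\quad(n>N),\tag{4.3}$$
where $\lambda_{-1}=1$. The *duration* of iteration $n$ is $t_n=\alpha_n\rho_n\lambda_n\le h$. Let $\gamma_n$ be the curve of Lemma 2.1 for $(E_j,p_n,g_n)$, and put
$$y_n=\gamma_n(\rho_n\lambda_n),\qquad p_{n+1}=\begin{cases}p_n+\alpha_n(y_n-p_n),&\text{in case (a)},\\ \gamma_n(t_n),&\text{in cases (b), (c)}.\end{cases}$$

The phase ends once its total duration is at least $\sigma_j^4$, with one exception. Step 2 will show that arc $j$ starts with a positive $u_j$-coordinate. At the first iteration for which the formulas give $\langle p_{n+1},u_j\rangle\le0$, decrease $\lambda_n$, by continuity, to a positive value for which $\langle p_{n+1},u_j\rangle=0$. The phase and the arc then end, and $p_{n+1}\in E_{j+1}$.

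Every phase is finite. Otherwise $\sum t_n<\infty$, so eventually $t_n<h$. By (4.3), $\lambda_n$ is then eventually constant, which contradicts $\sum\alpha_n\rho_n=\infty$.

Since $\alpha_n\ge1$, Lemma 2.1 shows that iteration $n$ has length between $t_n\|g_n\|$ and $t_n\|g_n\|/c$. It also shows that both of its edge vectors $d$ satisfy
$$\langle g_n,d\rangle\ge c\|g_n\|\|d\|.\tag{4.4}$$

*The mesh.* We require that, whenever $\|p_n\|\le2/a$,
$$\|P_j(Ap_{n+1}-Ap_n)-t_ng_n\|\le\sigma_j^2t_n.\tag{4.5}$$
In cases (b) and (c), the left side is zero. In case (a), with $B=P_jA|_{E_j}$ and $d=y_n-p_n$, it is the norm of
$$\int_0^1\big[B'(p_n+\theta\alpha_nd)-B'(p_n+\theta d)\big]\alpha_nd\,d\theta.$$
Since $B'$ is uniformly continuous on bounded sets, (4.5) holds for small $h$.

In case (b), define $e_n=p_{n+1}-p_n-\alpha_n(y_n-p_n)$. This is zero when $\alpha_n=1$. All vertices of the phase lie on the Lipschitz curve $\gamma_N|_{[0,2\sigma_j^4]}$. If $s_n$ is the duration of the phase before iteration $n$, then
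$$e_n=\int_{s_n}^{s_n+t_n}\gamma_N'-\alpha_n\int_{s_n}^{s_n+t_n/\alpha_n}\gamma_N'.$$
For any continuous $\psi:[0,2\sigma_j^4]\to E_j$ with modulus of continuity $\omega$, the sum of $\|e_n\|$ over the phase is therefore at most
$$(1+\bar\alpha)\|\gamma_N'-\psi\|_{L^1}+4\sigma_j^4\,\omega(h).$$
Choose $\psi$, and then $h$, so that this is at most $2^{-k}\varepsilon$ in the $k$th phase overall, $k\ge1$. Then $\sum\|e_n\|\le\varepsilon$.

**Step 2. The polygon stays in an annulus.** Suppose that the part of the polygon constructed so far satisfies
$$a\le\|\pi_jx\|\le1/a\qquad(x\text{ on arc }j).\tag{4.6}$$
We derive estimates for this part, arc by arc, and show that (4.6) persists.

Let $q_j$ be the initial point of arc $j$. Then
$$q_j=\tau_ju_j+O(\sigma_j^2),\qquad\tau_j=\langle q_j,u_j\rangle\in[a,1/a].\tag{4.7}$$
This is clear for $j=0$. For $j\ge1$, it follows from (4.10) below for arc $j-1$, which ends with $\pi_{j-1}q_j=\tau_ju_j$.

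A phase of arc $j$ has length $O(\sigma_j^4)$. Hence, for $x$ on iteration $n$ of that arc,
$$g_n=G_j(x)+O(\sigma_j^4)=Q_j\pi_jx+O(\sigma_j^2),\qquad a/2\le\|g_n\|\le2/a.\tag{4.8}$$
By (4.4), the unit tangent $d$ at $x$ satisfies $\langle Q_j\pi_jx,d\rangle\ge ca/4$. So the polar angle of $\pi_jx$, measured from $u_j$, increases by at least $ca^3/4$ per unit length. It starts above $-\pi/6$ by (4.7), and the arc ends when it reaches $\pi/2$.

Consequently the arc has length and duration $O(1)$, it has finitely many phases, and $\langle x,u_j\rangle\ge0$ along it. Moreover, there is $\beta=\beta(c)>0$ such that
$$\langle Q_j\pi_jx,y-x\rangle\ge\beta\|y-x\|\qquad(x\text{ before }y\text{ on arc }j).\tag{4.9}$$
Indeed, the left side is $\|\pi_jx\|\|\pi_jy\|$ times the sine of the increase in angle, and this increase lies between $ca^3\|y-x\|/4$ and $2\pi/3$.

Let $u_i$ be transverse to arc $j$. It was chosen just before arc $j$ or arc $j-1$, has been transverse ever since, and was orthogonal to $Ap_n$ when chosen. Summing (4.5) over these at most two arcs gives $\langle Ap_n,u_i\rangle=O(\sigma_j^2)$ on arc $j$. Together with (4.2), this yields
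$$c\|p_n-\pi_jp_n\|^2\le\langle Ap_n-A\pi_jp_n,\,p_n-\pi_jp_n\rangle=O(\sigma_j^2)\|p_n-\pi_jp_n\|.$$
Therefore
$$\|x-\pi_jx\|=O(\sigma_j^2)\qquad(x\text{ on arc }j).\tag{4.10}$$
We used (4.7) only to bound the initial angle, so the constant does not grow with $j$.

Now let $B_j=\pi_jA|_{\Pi_j}$ and $w_n=\pi_jAp_n$. By (4.10), $\pi_jp_n=B_j^{-1}w_n+O(\sigma_j^2)$. Hence (4.5) and (4.8) give
$$w_{n+1}=w_n+t_n\big(Q_jB_j^{-1}w_n+O(\sigma_j^2)\big).$$
This is a perturbed Euler scheme for (3.1), with steps at most $\sigma_j^4$ and total time $O(1)$. By the discrete Gronwall inequality, $\pi_jp_n$ stays within $O(\sigma_j^2)$ of the solution starting at $\pi_jq_j$, taken at the corresponding time.

Put $I_j=I_{u_j,u_{j+1}}$ for even $j$ and $I_j=I_{u_{j+1},u_j}$ for odd $j$. Since exchanging the axes does not change the orbits, Lemma 3.1 and (4.7) give, in both cases,
$$I_j(\pi_jx)=I_j(\tau_ju_j)+O(\sigma_j^2)\qquad(x\text{ on arc }j).$$
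Compare $I_j$ and $I_{j+1}$ at the point $\pi_jq_{j+1}=\tau_{j+1}u_{j+1}$. If $j+1$ is odd, both equal $\tau_{j+1}$. If $j+1$ is even, both equal $\Phi(\tau_{j+1}u_{j+1})+O(\sigma_j^2)$, by Lemma 3.2(iii). Summing over the arcs, we obtain
$$I_j(\pi_jx)=I_0(u_0)+O(\sigma^2)\qquad(x\text{ on arc }j).$$
The point $\pi_jx$ is within $O(\sigma_j^2)$ of the quadrant spanned by $u_j$ and $u_{j+1}$. So Lemma 3.1 and (4.10) imply
$$K^{-2}-O(\sigma^2)\le\|x\|\le K^2+O(\sigma^2).\tag{4.11}$$

Recall that $K^{-2}=2a$. The next iteration has length $O(\sigma^4)$, and passing from $\pi_j$ to $\pi_{j+1}$ at the end of an arc changes the projection by $O(\sigma^2)$. Thus (4.6) persists. The construction continues through all arcs, and (4.6)–(4.11) hold throughout.

The polygon is bounded and arc $j$ lies in $E_j$. Hence $p_n\rightharpoonup0$ and $y_n\rightharpoonup0$.

**Step 3. All later points lie in a cone.** We claim that, if iteration $n$ belongs to arc $j$, then
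$$\langle g_n,y-p_{n+1}\rangle\ge\sigma_j^4\|y-p_{n+1}\|\tag{4.12}$$
for every point $y$ of the polygon after $p_{n+1}$.

Let $x$ lie on arc $j$ and let $y$ be any later point. By (4.8), it suffices to bound
$$\Lambda=\langle G_j(x),y-x\rangle=\langle Q_j\pi_jx,y\rangle+\sigma_j^3\langle\pi_jx,x-y\rangle+\sigma_j^2\langle u_{j+2},y-x\rangle$$
from below by $\beta'\sigma_j^3\|y-x\|$, for some $\beta'=\beta'(c)>0$. If $y$ is on arc $j$, this follows from (4.9).

Otherwise, $\pi_jy=\xi u_{j+1}$ with $\xi\ge0$, and $\xi=0$ beyond arc $j+1$. Put $q=q_{j+1}$. Applying (4.9) to $x$ and $q$ gives
$$\langle Q_j\pi_jx,y\rangle=\xi\langle x,u_j\rangle\ge\xi a\beta\|q-x\|.\tag{4.13}$$
If $y$ is on arc $j+1$, then (4.7) and (4.9) for that arc give
$$\langle u_{j+2},y-q\rangle\ge\tfrac12a\beta\|y-q\|.\tag{4.14}$$
Beyond arc $j+1$, we have $\langle u_{j+2},y\rangle\ge0$. In either situation, (4.10) shows that $\langle u_{j+2},y-x\rangle\ge-O(\sigma_j^2)$.

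If $\xi\le a/2$, then $\langle\pi_jx,x-y\rangle\ge a^2/2$, and hence
$$\Lambda\ge\tfrac12a^2\sigma_j^3-O(\sigma_j^4).$$
This suffices because $\|y-x\|=O(1)$.

If $\xi>a/2$, then $y$ is on arc $j+1$, and (4.13) and (4.14) give
$$\Lambda\ge\Big(\frac{a^2\beta}2-\frac{\sigma_j^3}a-\sigma_j^2\Big)\|q-x\|+\Big(\frac{a\beta\sigma_j^2}2-\frac{\sigma_j^3}a\Big)\|y-q\|\ge\sigma_j^3\|y-x\|.$$
This proves (4.12).

**Step 4. Estimates for $v_n$.** Put $D_n=Ax_n-Ap_n$. In cases (a) and (b), $D_n=0$. In case (c), $D_0=0$ and
$$D_{n+1}=(1-\alpha_n)D_n+\Delta_n,\qquad\Delta_n=\alpha_n(Ay_n-Ap_n)-(Ap_{n+1}-Ap_n).\tag{4.15}$$
For iteration $n$ in arc $j$, we then have $P_j\Delta_n=0$ and $\|\Delta_n\|=O(t_n)$. New axes are orthogonal to the current $D_n$. By induction, $P_jD_n=P_jD_{n+1}=0$ for every iteration $n$ of arc $j$.

In all three cases, it follows that $P_jv_n=-\lambda_ng_n$. Since later axes are orthogonal to $v_n$,
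$$\langle v_n,d\rangle=-\lambda_n\langle g_n,d\rangle\qquad\big(n\text{ in arc }j,\ d\in\operatorname{span}\{u_i:i\ge j\}\big).\tag{4.16}$$

There is also a constant $L$, independent of $\sigma$, such that
$$\|v_n\|\le L\quad(n\ge0),\qquad\|P_jv_n\|\le L\lambda_N\quad(N-1\text{ in arc }j,\ n\ge N).\tag{4.17}$$
To see this, note that $\|Ap_n-Ay_n\|=O(\rho_n\lambda_n)$ and that $\lambda_n$ is nonincreasing. This settles cases (a) and (b). In case (c), $P_jD_N=0$ and $t_i\le2\rho_n\lambda_N$ for $N\le i<n$. Hence (4.15) gives
$$\|P_jD_n\|\le\sum_{i=N}^{n-1}(\bar\alpha-1)^{n-1-i}\|\Delta_i\|\le\frac{O(\rho_n\lambda_N)}{2-\bar\alpha}.$$
The same calculation from $N=0$, without the projection, bounds $\|v_n\|$.

In case (c), (4.15) also gives $D_n\to0$ and $\|D_n\|\le O(\sigma^4)/(2-\bar\alpha)$. Since $\|x_n-p_n\|\le\|D_n\|/c$, Step 2 now yields (4.1) in all cases.

**Step 5. Construction of $f$.** Define
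$$F_n=\sum_{i\ge n}\lambda_i\langle g_i,p_{i+1}-p_i\rangle,\qquad\ell_n(x)=F_n+\langle v_n,x-p_n\rangle,\qquad f_n=\ell_n(y_n).$$
The terms of the series are positive. It converges because the phases have bounded length and $\lambda_i$ decreases geometrically from phase to phase. By (4.4) and (4.16), $\ell_n(p_{n+1})=F_{n+1}$ and $0<F_{n+1}\le f_n\le F_n\to0$. We show that
$$\ell_n(y_m)\le f_m\qquad\forall m,n.\tag{4.18}$$

First let $n<m$. For $n\le i<m$ and $d=y_m-p_{i+1}$, (4.16) gives
$$\ell_{i+1}(y_m)-\ell_i(y_m)=\lambda_i\langle g_i,d\rangle-\lambda_{i+1}\langle g_{i+1},d\rangle.$$
If $i$ and $i+1$ belong to the same phase, this is nonnegative by (4.12), since $g_{i+1}=g_i$ and $\lambda_{i+1}\le\lambda_i$. Otherwise, with $i$ in arc $j$, (4.3), (4.8) and (4.12) bound it below by
$$\lambda_i(\sigma_j^4-2\sigma_j^5/a)\|d\|\ge0.$$
Summing over $i$ proves (4.18) in this case.

Next let $n>m$. Let $d$ range over the edge vectors of the polygon from $y_m$ to $p_n$, and let $i=i(d)$ be the iteration containing $d$. Then
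$$f_m-\ell_n(y_m)=\sum_d\big(\lambda_i\langle g_i,d\rangle+\langle v_n,d\rangle\big).$$
If $i$ and $n$ belong to the same phase, the summand is $(\lambda_i-\lambda_n)\langle g_i,d\rangle\ge0$. Otherwise, let $N\le n$ be the first iteration of the phase following that of $i$. By (4.3), (4.4), (4.8) and (4.17), the summand is at least
$$(\tfrac12ca\lambda_i-L\lambda_N)\|d\|\ge\lambda_i(\tfrac12ca-L\sigma^5)\|d\|\ge0.$$
This completes the proof of (4.18).

Finally, set
$$f(x)=\inf_\theta\Big\{\sum_m\theta_mf_m+L\Big\|x-\sum_m\theta_my_m\Big\|\Big\},$$
where $\theta$ ranges over the finitely supported probability vectors. This function is convex, nonnegative and $L$-Lipschitz. By (4.17) and (4.18), $\ell_n\le f$, while $f(y_n)\le f_n=\ell_n(y_n)$. Hence $v_n\in\partial f(y_n)$, that is,
$$y_n=(A+\rho_n\partial f)^{-1}(Ax_n).$$
So $\{x_n\}$ is generated by the indicated algorithm.

Weak lower semicontinuity gives $f(0)\le\lim f_n=0$. Conversely, suppose that $f(x)=0$, and take a minimizing sequence $\theta^{(k)}$ in the definition of $f(x)$. Since $f_m>0$, we have $\theta_m^{(k)}\to0$ for each $m$. The vectors $\sum_m\theta_m^{(k)}y_m$ therefore converge weakly to $0$, and they converge strongly to $x$. Thus $x=0$, and the minimizer is unique. $\square$

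**Remark 4.1** Adaptive parameters do not help. The construction uses $(\alpha_n,\rho_n)$ only when it reaches iteration $n$. Theorem 4.1 therefore remains true if this pair is a given function of $x_0,y_0,\dots,y_{n-1},x_n$, provided that the hypotheses hold along every history, with a fixed bound $\bar\alpha$ in (b) and (c).

**Remark 4.2** In the $(A,\eta,m)$ framework of [1], let $\eta(x,y)=k(x)-k(y)$ with a bi-Lipschitz bijection $k$, and let $A$ be Lipschitz and strongly $\eta$-monotone. Then $A\circ k^{-1}$ is a kernel and $M=\partial f\circ k$ is $(A,\eta,m)$-monotone. The map $k$ carries Algorithm 3.2 for $(A,M)$ to Algorithm 3.2 for $(A\circ k^{-1},\partial f)$. So strong convergence also fails for these $\eta$, with the parameters of case (c).

Theorem 4.1 shows that each kernel detects the dimension of the space.

**Corollary 4.1** *Let $A$ be a kernel, $\rho_n\equiv\rho>0$ and $\alpha_n\equiv\alpha\in[1,1+r/s)$. Suppose that $\alpha=1$ or that $A$ is finitely smooth. Then the following are equivalent.*

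(i) *$\dim\mathcal H<\infty$.*

(ii) *For every Lipschitz convex $f$ with a unique minimizer and every $x_0$, Algorithm 3.1 with $M=\partial f$ and $e_n\equiv0$ converges strongly to that minimizer.*

*Proof* Theorem 4.1 shows that (ii) implies (i). For the converse, put $d_n=x_n-y_n$, so that $y_n-y_{n+1}=d_{n+1}+(\alpha-1)d_n$. The subgradient inequality at $y_{n+1}$ gives
$$\rho\big(f(y_n)-f(y_{n+1})\big)\ge r\|d_{n+1}\|^2-\tfrac12(\alpha-1)s\big(\|d_n\|^2+\|d_{n+1}\|^2\big).$$
Since $(\alpha-1)s<r$, summation shows that $f(y_n)$ is bounded and $d_n\to0$. In finite dimensions, a convex function with a unique minimizer has bounded sublevel sets, so $\{y_n\}$ is bounded. The subgradients $(Ax_n-Ay_n)/\rho$ tend to zero. Hence every cluster point of $\{y_n\}$ is the minimizer, and (ii) follows. $\square$

Unlike adaptive parameters, an adaptive kernel can force strong convergence. The next result converts a rank-one update into a Halpern iteration. Halpern weights computed from the iterates were studied, with a different rule, in [19].

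**Theorem 4.2** *Let $M$ be maximal monotone with a zero, $\rho>0$, $0<\epsilon\le1/4$ and $x_0\in\mathcal H$. Put $H_0=I$, and define*
$$A_n=H_n^{-1},\qquad x_{n+1}=(A_n+\rho M)^{-1}(A_nx_n),\qquad v_{n+1}=A_n(x_n-x_{n+1}),$$
$$H_nv=v+\frac{\epsilon\langle v_n,v\rangle}{S_n\|v_n\|}(x_n-x_0),\qquad S_n=\sum_{i=1}^n\|v_i\|\qquad(n\ge1),$$
*stopping if $v_n=0$. Then $\|H_n-I\|\le2\epsilon$, and $\{x_n\}$ either stops at a zero of $M$ or converges strongly to one.*

*Proof* By induction, $\|x_n-x_0\|\le2S_n$ and $\|H_n-I\|\le2\epsilon\le1/2$. So each $A_n$ is a kernel. Since $v_n\in\rho M(x_n)$, we may assume that no $v_n$ vanishes. Monotonicity gives $\langle v_n-v_{n+1},H_nv_{n+1}\rangle\ge0$, and therefore
$$\tfrac12\|v_{n+1}\|^2\le\langle v_n,H_nv_{n+1}\rangle=\langle v_n,v_{n+1}\rangle\Big(1+\frac{\epsilon\langle v_n,x_n-x_0\rangle}{S_n\|v_n\|}\Big).$$
The last factor lies in $[1/2,3/2]$, so $\|v_{n+1}\|^2\le3\langle v_n,v_{n+1}\rangle$. Put $J=(I+\rho M)^{-1}$ and $\beta_n=\epsilon\langle v_n,v_{n+1}\rangle/(S_n\|v_n\|)$. Then
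$$x_{n+1}=J\big(\beta_nx_0+(1-\beta_n)x_n\big),\qquad\frac{\epsilon\|v_{n+1}\|^2}{3S_n\|v_n\|}\le\beta_n\le\frac{\epsilon\|v_{n+1}\|}{S_n}\le3\epsilon<1.$$
Since $J$ is nonexpansive and has a fixed point, $\{x_n\}$ and $\{v_n\}$ are bounded.

If $S_n$ is bounded, then $\{x_n\}$ has finite length and $v_n\to0$. So $\{x_n\}$ converges to a zero of $M$.

If $S_n\to\infty$, then $\beta_n\to0$ and
$$\frac{3\beta_n}\epsilon\ge\frac{2\|v_{n+1}\|}{S_{n+1}}-\frac{\|v_n\|}{S_n}.$$
The Abel–Dini theorem gives $\sum\|v_n\|/S_n=\infty$, so $\sum\beta_n=\infty$. Apply Lemma 2.2, with $T=2J-I$, to $w_n=\beta_nx_0+(1-\beta_n)x_n$. This sequence converges strongly to a zero of $M$, and so does $x_{n+1}=Jw_n$. $\square$

**Remark 4.3** We have not treated under-relaxation, general maps $\eta$, or operators satisfying an additional condition such as Lipschitz continuity of $M^{-1}$ at zero. We also do not know whether the small errors in Theorem 4.1(b) can be removed when $A$ is not finitely smooth and $\alpha_n\not\equiv1$.
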